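# A Short Proof of Doubly-Efficient Verification for Label-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A verifier holds a few samples from an unknown distribution over $[N]$. An untrusted analyst, who holds many more, asserts that the distribution is close to a label-invariant property. Herman and Rothblum [FOCS 2023] showed that, under a mild computational condition on the property, this assertion has a 2-message interactive proof with a $\widetilde O(\sqrt N)$-time verifier and a $\widetilde O(N)$-time prover. How simple can such a proof system be?

We give a short, self-contained proof of their theorem at full strength. The verifier checks all of the prover's claimed probabilities by comparing one score with a threshold. The check is analyzed by a variance calculation and the identity $r+1/r=2+(r-1)^2/r$. It uses no buckets and needs no separate treatment of heavy or tiny elements. The proof also gives an explicit bound of $O(\sqrt N/\rho^2+1/\rho^4)$ on the verifier's sample complexity, where $\rho$ is the gap between the two proximity parameters.

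## 1 Introduction

How many samples does it take to check someone else's conclusions about a distribution? Chiesa and Gur [CG18] formalized this question using interactive proofs, in which a verifier with sample access to a distribution $D$ over $[N]$ talks to a prover that it does not trust.

Many conclusions of interest, such as bounds on the entropy or on the distance from uniform, are *label-invariant*: they depend only on the multiset of probabilities. Herman and Rothblum showed that such properties can be verified with about $\sqrt N$ samples [HR22], and later that the honest prover can run in quasi-linear time [HR23]. The idea behind the second result is brief, but its proof is long. It follows the prover's errors between every pair of probability scales, and it relies on [HR22] for several further steps. This leads to our question:

*Does doubly-efficient verification of label-invariant properties have a complete proof that is about as short as its intuition?*

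### 1.1 This Work: Verification with a Single Score

We give such a proof. The following is Theorem 1.1 of [HR23], with an explicit bound on the verifier's samples. Distances are in total variation.

**Theorem 1.1** (Doubly-efficient IPs for label-invariant properties)**.** *Let $\mathcal P$ be a label-invariant property that has a doubly-efficient approximate decision procedure (Definition 3.7). There is an interactive proof in which both parties receive $N$ and $0\le\varepsilon_c<\varepsilon_f\le1$, both can sample from an arbitrary unknown distribution $D$ over $[N]$, and the following hold for $\rho=\varepsilon_f-\varepsilon_c$:*

- *Completeness: when the distance of $D$ from $\mathcal P$ is at most $\varepsilon_c$, the honest prover is accepted with probability at least $0.9$.*
- *Soundness: when that distance is at least $\varepsilon_f$, every prover is rejected with probability at least $0.9$.*
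- *Prover efficiency: the honest prover uses $\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$ time and samples.*
- *Verifier efficiency: two messages are exchanged. Their length and the verifier's runtime are $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$, and the verifier draws $O(\sqrt N/\rho^2+1/\rho^4)$ samples.*

**The decision condition.** The condition on $\mathcal P$ is the one in [HR23]. It asks that approximate histograms of members of $\mathcal P$ be easy to recognize, and that the prover be able to find such a histogram close to $D$.

**On the sample complexity.** The logarithmic factors and the polynomial in $1/\rho$ are left unspecified in [HR23]. For $N^{-1/4}\le\rho\le1/4$, our bound is $O(\sqrt N/\rho^2)$, which is optimal up to a constant factor. Indeed, a prover does not reduce the number of samples needed to verify uniformity [CG18], and testing uniformity takes $\Omega(\sqrt N/\rho^2)$ samples [Pan08].

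**Comparison to known results.** The only earlier proof of the theorem that we know of is in [HR23]. We keep its two sources of evidence, hidden decoy samples and collisions, and change how they are generated, combined and analyzed. Section 2.2 gives the details. Apart from elementary probability, our proof uses only the Chernoff bound.

### 1.2 Further Related Work

Herman [Her24] gave a public-coin protocol for label-invariant properties, at the higher cost of $\widetilde O(N^{2/3})$ samples and communication. Properties that are not label-invariant can be verified at a larger sublinear cost [HR24], or with computational soundness [HR25]. Other works consider conditional samples [BBCS26], privacy [DDTZ26], and proofs of farness [GHR25, CPS+26]. A recent report of Herman [Her26] studies the communication complexity of verification. Its full text was not available to us, and our comparison does not cover it.

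**Sources of the techniques.** Hiding the origin of a sample from the prover goes back to the graph non-isomorphism protocol [GMW91]. Collision counting goes back to [GR00], and was applied to a prover's claims in [HR22]. The observation that these two tools control a ratio and its reciprocal, so that convexity forces honesty, is due to [HR23, Section 2.1.1]. Our measure of the error in a claimed probability is also theirs.

Our choice of decoys adapts the flattening technique of Diakonikolas and Kane [DK16]. The calculation behind it (Claim 3.2) is the standard one for the add-one estimator; see also [KOPS15]. Claim 3.4 is a form of the known relation between sorted $\ell_1$ distance and earthmover distance [VV16, HO19]. We prove both claims below.

## 2 Technical Overview

### 2.1 The Protocol Behind Theorem 1.1

The verifier chooses a *decoy distribution* $R$ that it knows explicitly, and sends samples $z_1,\dots,z_s$ from $M=(D+R)/2$. It keeps secret the bit $b_i$ that indicates whether $z_i$ came from $R$. The prover answers with a *tag* $\pi_i$, its claim for the value of $D(z_i)$. This amounts to claiming that $M(z_i)$ equals $\mu_i=(\pi_i+R(z_i))/2$.

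**Two unbiased estimates.** The verifier cannot compute $M(z_i)$, but it has unbiased estimates of both this number and its reciprocal. The frequency $\widehat M(z_i)$ in a fresh sample has mean $M(z_i)$. By Bayes' rule, given everything the prover sees, $2b_i/R(z_i)$ has mean $1/M(z_i)$. Therefore

$$\mu_i\cdot\frac{2b_i}{R(z_i)}+\frac{\widehat M(z_i)}{\mu_i}\qquad\text{has mean}\qquad r_i+\frac1{r_i},\qquad\text{where } r_i=\frac{\mu_i}{M(z_i)}.$$

The mean is $2$ for a correct tag and larger for any other tag. Errors cannot cancel, so it is enough to check the average over all $i$. We call this average the *score*.

**Choosing the decoys.** The secret bits contribute about $\frac1s\sum_xM(x)^2/R(x)$ to the variance of the score. If $R$ is uniform and $D$ has heavy elements, this can be of order $N/s$, which is too large. We instead let $R$ pick a random entry from a list that contains every element of $[N]$ once, followed by $s$ samples from $D$. The expected contribution is then $O(1/s+N/s^2)$ for every $D$. The collisions obey the same bound, so about $\sqrt N$ samples suffice.

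**From tags to the property.** We represent a distribution by the function that counts its elements of probability greater than $t$. Distance up to relabeling is half the $L^1$ distance between these functions. The tags approximate this function for $D$, and a histogram approximates it for a member of $\mathcal P$. The verifier compares the two.

### 2.2 Comparison with the [HR23] Protocol

Four parts of the earlier proof are replaced or removed.

1. **Checking the tags.** The protocol of [HR23] runs two tests on each bucket. Its analysis tracks the mis-tagged fraction for each pair of buckets, transfers these fractions between real samples and decoys, and uses a robust form of Jensen's inequality to find a bucket where the tests conflict (Sections 4, 5, 6.1 and Appendix A there). Lemma 4.2 replaces all of this.
2. **Heavy and tiny elements.** In [HR23], heavy elements are learned separately through a reduction from [HR22], and tiny elements require exceptions throughout the analysis. Here the choice of $R$ and $M$ covers all elements at once.
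3. **Passing to distances.** The case analysis of [HR23, Claim 6.4] and the histogram-distance algorithm of [HR22] are replaced by short calculations in $L^1$ (Claims 3.4 and 3.6, and Lemma 5.1).
4. **The honest prover.** Estimated probabilities can cross bucket boundaries, which requires an extra argument in [HR23, Remark 4.14]. The score has no such boundaries.

### 2.3 Organization of the Paper

Section 3 gives the definitions and three elementary claims. Section 4 verifies the tags, and Section 5 deduces Theorem 1.1.

## 3 Preliminaries

### 3.1 Distributions

All distributions are over $[N]$, where $N\ge2$. We write $\Delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, and $\Delta(P,\mathcal P)=\inf_{Q\in\mathcal P}\Delta(P,Q)$ for a set $\mathcal P$ of distributions.

**Fact 3.1** (Chernoff bound)**.** *If $X$ is binomial with $\mathbb E X\le m$, and $0<\beta\le1$, then $\Pr[|X-\mathbb EX|>\beta m]\le2e^{-\beta^2m/3}$.*

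**Claim 3.2.** *Let $c(x)$ count the occurrences of $x$ among $s$ independent samples from $D$, and let $R(x)=\frac{c(x)+1}{N+s}$. Then*

$$\mathbb E\sum_x\frac{D(x)^2}{R(x)}\le1+\frac Ns.$$

*Proof.* If $p=D(x)>0$, then

$$\mathbb E\frac1{c(x)+1}=\frac1{(s+1)p}\sum_{k=0}^s\binom{s+1}{k+1}p^{k+1}(1-p)^{s-k}\le\frac1{sp}.$$

Multiply by $(N+s)p^2$ and sum over $x$. □

### 3.2 Relabeling Distance

A *relabeling* of $Q$ is a distribution obtained by permuting its domain. The *relabeling distance* $\Delta_{\mathrm{RL}}(P,Q)$ is the minimum of $\Delta(P,Q')$ over all relabelings $Q'$ of $Q$.

For a function $f$ on $[0,1]$, write $\|f\|=\int_0^1|f(t)|\,dt$. Let $I_p$ be the indicator function of $[0,p)$, so that $\|I_p-I_q\|=|p-q|$ for $p,q\in[0,1]$.

**Definition 3.3** (Counting function)**.** *The counting function of $Q$ is $F_Q=\sum_xI_{Q(x)}$. That is, $F_Q(t)=|\{x:Q(x)>t\}|$.*

**Claim 3.4.** $\Delta_{\mathrm{RL}}(P,Q)=\frac12\|F_P-F_Q\|$.

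*Proof.* Relabeling does not change a counting function, and under any labeling

$$\|F_P-F_Q\|\le\sum_x\|I_{P(x)}-I_{Q(x)}\|=2\Delta(P,Q).$$

Suppose both distributions are sorted in non-increasing order. For each $t$, the sets $\{x:P(x)>t\}$ and $\{x:Q(x)>t\}$ are prefixes of $[N]$, so one contains the other. The nonzero differences $I_{P(x)}(t)-I_{Q(x)}(t)$ then all have the same sign, and equality holds. □

**Definition 3.5** (Histogram)**.** *Fix $\tau\in(0,1)$, and let $a_\ell=e^{\ell\tau}/N$ for $\ell\in\mathbb Z$. An element $x$ is light for $Q$ if $Q(x)\le\tau^2/N$. Bucket $\ell$ consists of the non-light elements with $a_\ell\le Q(x)<a_{\ell+1}$. The $\tau$-histogram $h$ of $Q$ lists the mass $h_\ell$ of each bucket, and the mass of the light elements.*

Only $O(\log(N/\tau)/\tau)$ buckets can be nonempty. Summing over these, we associate with $h$ the step function

$$G_h=\sum_\ell\frac{h_\ell}{a_\ell}\,I_{a_\ell}.$$

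**Claim 3.6.** *If $Q$ has $\tau$-histogram $h$, then $\|F_Q-G_h\|\le3\tau$.*

*Proof.* The light elements contribute a function of norm at most $\tau^2$ to $F_Q$, and nothing to $G_h$. An element of probability $q$ in bucket $\ell$ contributes $I_q$ to $F_Q$ and $(q/a_\ell)I_{a_\ell}$ to $G_h$. The difference has norm $2(q-a_\ell)\le2\tau q$. The total is at most $\tau^2+2\tau$. □

The introduction of [HR23] describes histograms by bucket sizes instead of masses. For that variant, take $G_h=\sum_\ell h_\ell I_{a_\ell}$. Each difference then has norm $q-a_\ell$, and nothing else changes.

### 3.3 Verifying Distribution Properties

A *property* $\mathcal P$ specifies a set of distributions for each $N$. It is *label-invariant* if these sets are closed under relabeling. A cheating prover may know $D$ and is computationally unbounded, but it learns about the verifier's coins and samples only through the verifier's message. The verifier rejects any reply that is not in the prescribed format.

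The hypothesis of Theorem 1.1 is the following.

**Definition 3.7** (Doubly-efficient approximate decision procedure [HR23, Definition 6.5])**.** *Such a procedure for $\mathcal P$ consists of a function $\tau_0(N,\sigma)=\mathsf{poly}(\sigma,1/\log N)$ and two algorithms, which behave as follows for $\sigma\in(0,1)$ and $\tau\le\tau_0(N,\sigma)$.*

- *$A_{\rm check}(N,\tau,\sigma,h)$ takes time $\mathsf{poly}(\log N,1/\tau)$. It accepts if some member of $\mathcal P$ has $\tau$-histogram $h$. It rejects if no distribution $Q$ with $\tau$-histogram $h$ satisfies $\Delta(Q,\mathcal P)<\sigma$.*
- *$A_{\rm produce}(N,\tau,\varepsilon_c,\varepsilon_f)$ uses $\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$ time and samples from $D$. If $\Delta(D,\mathcal P)\le\varepsilon_c$, it outputs the $\tau$-histogram $h$ of a member of $\mathcal P$, such that some $Q$ with $\tau$-histogram $h$ satisfies $\Delta_{\mathrm{RL}}(D,Q)\le\varepsilon_c+\rho/10$.*

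As in [HR23], histograms are written with $\mathsf{poly}(\log N,1/\tau)$ bits. Since $A_{\rm produce}$ works from samples, we allow it to fail with probability $0.01$.

## 4 Tag Verification Protocol

### 4.1 The Protocol

Given an accuracy parameter $\alpha\in(0,1)$, set

$$s=\left\lceil10^6\left(\frac{\sqrt N}{\alpha^2}+\frac1{\alpha^4}\right)\right\rceil,\qquad n=\left\lceil\frac{12(N+s)\ln(200N)}{\alpha^2}\right\rceil.$$

The constants are not optimized.

> **Protocol 4.1: Tag Verification**
>
> **Input:** $N$, $\alpha$, and sample access to $D$.
>
> 1. V: draw $s$ samples from $D$, and let $c(x)$ count the occurrences of $x$. Define the distributions $R(x)=\frac{c(x)+1}{N+s}$ and $M=\frac{D+R}2$.
> 2. V: independently for each $i\in[s]$, toss a fair coin $b_i$. Draw $z_i$ from $D$ if $b_i=0$, and from $R$ if $b_i=1$. Send $z=(z_1,\dots,z_s)$.
> 3. P: draw $n$ samples from $D$. For each $i$, send the fraction $\pi_i\in\{0,\frac1n,\dots,1\}$ of these samples that equal $z_i$.
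> 4. V: draw fresh samples $y_1,\dots,y_s$ from $M$, and let $\widehat M(x)$ be the fraction of them that equal $x$. Set $\mu_i=\frac{\pi_i+R(z_i)}2$ and
> $$S=\frac1s\sum_{i=1}^s\left(\frac{2b_i\mu_i}{R(z_i)}+\frac{\widehat M(z_i)}{\mu_i}\right).$$
> The tags *pass* if $S\le2+2\alpha^2$.

All denominators are positive, because $R(x)\ge\frac1{N+s}$ for every $x$. We measure the error of the $i$-th tag by $\delta_i$, where

$$r_i=\frac{\mu_i}{M(z_i)}=\frac{\pi_i+R(z_i)}{D(z_i)+R(z_i)},\qquad\delta_i=1-\min\{r_i,1/r_i\}.$$

**Lemma 4.2.** *For every distribution $D$, Protocol 4.1 satisfies:*

- ***Completeness.*** *The honest prover's tags pass with probability at least $0.98$.*
- ***Soundness.*** *For every prover, the probability that the tags pass and $\frac1s\sum_i\delta_i>2\alpha$ is at most $0.01$.*

### 4.2 Proof of Lemma 4.2

Define the nonnegative variables

$$A_i=\frac{2b_iM(z_i)}{R(z_i)},\qquad B_i=\frac{\widehat M(z_i)}{M(z_i)},$$

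so that $S=\frac1s\sum_i(r_iA_i+B_i/r_i)$. A cheating prover can make $r_i$ or $1/r_i$ very large, so we cap them in the analysis. Let $u_i=\min\{r_i,3\}$ and $v_i=\min\{1/r_i,3\}$, and put

$$S'=\frac1s\sum_i(u_iA_i+v_iB_i),\qquad\overline S=\frac1s\sum_i(u_i+v_i).$$

Capping can only lower the score, so $S'\le S$.

**Claim 4.3.** *For every prover, $|S'-\overline S|\le\alpha^2$ with probability at least $0.99$.*

*Proof.* Fix the prover's coins and samples, so that the tags are a function of $z$. Condition on $W=(R,z)$, which determines all the $u_i$ and $v_i$. Given $W$, the bits $b_i$ and the samples $y_j$ are mutually independent, each $y_j$ has distribution $M$, and

$$\Pr[b_i=1\mid W]=\frac{R(z_i)}{2M(z_i)}.$$

Hence $\mathbb E[A_i\mid W]=\mathbb E[B_i\mid W]=1$, and $\mathbb E[S'\mid W]=\overline S$. Moreover, $\mathrm{Var}[S'\mid W]=V_A+V_B$, where $V_A$ and $V_B$ are the conditional variances of $\frac1s\sum_iu_iA_i$ and $\frac1s\sum_iv_iB_i$.

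*The secret bits.* Since $\mathbb E[A_i^2\mid W]=2M(z_i)/R(z_i)$ and $u_i\le3$, we have $V_A\le\frac{18}{s^2}\sum_iM(z_i)/R(z_i)$. Given $R$, each $z_i$ has distribution $M$. By Claim 3.2,

$$\mathbb EV_A\le\frac{18}s\,\mathbb E\sum_x\frac{M(x)^2}{R(x)}=\frac{18}{4s}\left(3+\mathbb E\sum_x\frac{D(x)^2}{R(x)}\right)\le\frac{18}s\left(1+\frac Ns\right).$$

*The collisions.* Let $k(x)$ count the occurrences of $x$ in $z$. Exchanging the order of summation gives

$$\frac1s\sum_iv_iB_i=\frac1s\sum_jg(y_j),\qquad\text{where}\quad g(x)=\frac{\sum_{i:z_i=x}v_i}{sM(x)}\le\frac{3k(x)}{sM(x)}.$$

Thus $V_B\le\frac1s\sum_xM(x)g(x)^2\le\frac9{s^3}\sum_xk(x)^2/M(x)$. Given $R$, the count $k(x)$ is binomial, with second moment at most $sM(x)+s^2M(x)^2$. Therefore

$$\mathbb EV_B\le\frac9{s^3}(sN+s^2)=\frac9s\left(1+\frac Ns\right).$$

Altogether, $\mathbb E(S'-\overline S)^2\le27\left(\frac1s+\frac N{s^2}\right)\le\alpha^4/100$. The claim follows from Markov's inequality. □

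#### 4.2.1 Completeness of Protocol 4.1

Apply Fact 3.1 to the prover's count of each element $x$, with $\beta=\alpha/2$ and $m=n\left(D(x)+\frac1{N+s}\right)$. By the choice of $n$ and a union bound over $[N]$, with probability at least $0.99$ every tag satisfies

$$|\pi_i-D(z_i)|\le\frac\alpha2\left(D(z_i)+\frac1{N+s}\right)\le\frac\alpha2\bigl(D(z_i)+R(z_i)\bigr).$$

This says that $|r_i-1|\le\alpha/2$. In particular $r_i\in[\frac12,\frac32]$, so the caps have no effect. Hence $S=S'$, and

$$u_i+v_i=2+\frac{(r_i-1)^2}{r_i}\le2+\frac{\alpha^2}2.$$

If the event of Claim 4.3 also holds, then $S\le2+\frac32\alpha^2$ and the tags pass.

#### 4.2.2 Soundness of Protocol 4.1

Every tag satisfies $u_i+v_i\ge2+\delta_i^2$. To see this, assume by symmetry that $r_i\ge1$. If $r_i\le3$, then $u_i+v_i-2=r_i\delta_i^2\ge\delta_i^2$. Otherwise, $u_i+v_i-2>1\ge\delta_i^2$.

Consequently, if the tags pass and the event of Claim 4.3 holds, then

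$$\left(\frac1s\sum_i\delta_i\right)^2\le\frac1s\sum_i\delta_i^2\le\overline S-2\le S'+\alpha^2-2\le S+\alpha^2-2\le3\alpha^2.$$

So $\frac1s\sum_i\delta_i\le2\alpha$, which completes the proof of Lemma 4.2. □

## 5 Full Protocol

### 5.1 From Tags to the Counting Function

After Protocol 4.1, the verifier estimates $F_D$ by the step function

$$F=\frac1s\sum_{i=1}^s\frac{I_{\pi_i}}{\mu_i}.$$

**Lemma 5.1.** *For every $D$ and every prover, the probability that the tags pass and $\|F-F_D\|>9\alpha$ is at most $0.02$.*

*Proof.* Let $F^*=\frac1s\sum_iI_{D(z_i)}/M(z_i)$ be the estimate that exact tags would give.

*The error from the tags.* Fix $i$. Let $p\le q$ be the numbers $\pi_i$ and $D(z_i)$ in sorted order, and let $w=R(z_i)$. Then $\delta_i=\frac{q-p}{q+w}$, and the distance between the $i$-th summands of $F$ and $F^*$ is

$$\left\|\frac{2I_p}{p+w}-\frac{2I_q}{q+w}\right\|=2p\left(\frac1{p+w}-\frac1{q+w}\right)+\frac{2(q-p)}{q+w}=\left(\frac{2p}{p+w}+2\right)\delta_i\le4\delta_i.$$

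By Lemma 4.2, the probability that the tags pass and $\|F-F^*\|>8\alpha$ is at most $0.01$.

*The error from sampling.* Fix $R$ and $t\in(0,1]$. Since $M$ has full support, $F^*(t)$ is an average of $s$ independent variables, each with mean $F_D(t)$. Using $M(x)\ge D(x)/2$ and $F_D(t)\le\min\{N,1/t\}\le\sqrt{N/t}$, we get

$$\mathrm{Var}[F^*(t)]\le\frac1s\sum_{x:D(x)>t}\frac1{M(x)}\le\frac{2F_D(t)}{st}\le\frac{2\sqrt N}s\,t^{-3/2}.$$

The expected absolute deviation is at most the standard deviation, so

$$\mathbb E\|F^*-F_D\|\le\sqrt{\frac{2\sqrt N}s}\int_0^1t^{-3/4}\,dt=4\sqrt{\frac{2\sqrt N}s}\le\frac\alpha{100}.$$

By Markov's inequality, $\|F^*-F_D\|>\alpha$ with probability at most $0.01$. The lemma follows from the triangle inequality and a union bound. □

### 5.2 Proof of Theorem 1.1

Set $\alpha=\rho/50$, $\sigma=\rho/10$ and $\tau=\min\{\rho/15,\tau_0(N,\sigma)\}$.

> **Protocol 5.2: Verifying a Label-Invariant Property**
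>
> **Input:** $N$, $\varepsilon_c$, $\varepsilon_f$, and sample access to $D$.
>
> 1. V and P: run Protocol 4.1 with accuracy $\alpha$. In the same message as the tags, P sends the $\tau$-histogram $h$ output by $A_{\rm produce}$.
> 2. V: accept if and only if the tags pass, $A_{\rm check}(N,\tau,\sigma,h)$ accepts, and $\frac12\|F-G_h\|\le\varepsilon_c+\rho/2$.

Suppose that $\|F-F_D\|\le9\alpha$. By Claims 3.4 and 3.6, for every $h$ and every $Q$ with $\tau$-histogram $h$,

$$\left|\tfrac12\|F-G_h\|-\Delta_{\mathrm{RL}}(D,Q)\right|\le\frac{\|F-F_D\|+\|F_Q-G_h\|}2\le\frac{9\alpha+3\tau}2\le\frac\rho5.\tag{1}$$

**Completeness.** Let $\Delta(D,\mathcal P)\le\varepsilon_c$, and let the prover be honest. By Lemmas 4.2 and 5.1, with probability at least $0.95$ the tags pass, $\|F-F_D\|\le9\alpha$, and $A_{\rm produce}$ succeeds. In that case $A_{\rm check}$ accepts $h$. Applying (1) to the distribution $Q$ promised by $A_{\rm produce}$ gives

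$$\tfrac12\|F-G_h\|\le\varepsilon_c+\frac\rho{10}+\frac\rho5=\varepsilon_c+0.3\rho,$$

so the verifier accepts.

**Soundness.** Suppose the verifier accepts and $\|F-F_D\|\le9\alpha$. Since $A_{\rm check}$ accepted, some $Q$ with $\tau$-histogram $h$ has $\Delta(Q,\mathcal P)<\sigma$. By label-invariance, every relabeling of $Q$ is at this same distance from $\mathcal P$. Thus (1) gives

$$\Delta(D,\mathcal P)\le\Delta_{\mathrm{RL}}(D,Q)+\Delta(Q,\mathcal P)<\varepsilon_c+\frac\rho2+\frac\rho5+\frac\rho{10}=\varepsilon_c+0.8\rho<\varepsilon_f.$$

So if $\Delta(D,\mathcal P)\ge\varepsilon_f$, the verifier can accept only when the tags pass and $\|F-F_D\|>9\alpha$. By Lemma 5.1, this has probability at most $0.02$.

**Prover complexity.** The honest prover tallies $n=\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$ samples, looks up $s$ counts, and runs $A_{\rm produce}$ once.

**Verifier complexity.** The verifier draws at most $3s=O(\sqrt N/\rho^2+1/\rho^4)$ samples from $D$. Its message consists of $s$ elements of $[N]$. The reply consists of $s$ integers in $\{0,\dots,n\}$ and a histogram of $\mathsf{poly}(\log N,1/\rho)$ bits.

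The verifier never writes down $R$ or $M$. To sample from $R$, it picks a uniform $j\in[N+s]$, and outputs $j$ if $j\le N$ and its $(j-N)$-th initial sample otherwise. It samples from $M$ as in Step 2 of Protocol 4.1. It obtains all the values $R(z_i)$ and $\widehat M(z_i)$ by sorting. The step function $F-G_h$ has at most $s+\mathsf{poly}(\log N,1/\rho)$ breakpoints, so its norm is computed by sorting them and making one pass. Including the call to $A_{\rm check}$, the runtime is $\widetilde O(\sqrt N)\cdot\mathsf{poly}(1/\rho)$.

**Finite precision.** The inequalities above tolerate additive errors of $\alpha^2/2$ in $S$ and $\rho/10$ in $\frac12\|F-G_h\|$. All quantities involved, and the reciprocals of all denominators, are at most $\mathsf{poly}(N/\rho)$. Arithmetic with $O(\log(N/\rho))$ bits therefore suffices. Likewise, generating each index $j$ from $O(\log(N/\rho))$ fair coins changes the acceptance probability by at most $0.01$. Both error probabilities remain below $0.1$, and Theorem 1.1 follows. □
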